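# Sampling Attributes Is Exactly Optimal for Locally Private Collection of Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When each user holds many attributes, protocols for local differential privacy (LDP) usually sample a few of them and discard the rest. This step has been justified by comparison with splitting the privacy budget. We ask whether it is optimal among *all* mechanisms, for the task of estimating the frequencies of $d$ attributes with $k$ values each.

We prove that it is whenever $k\ge3$. For every $\epsilon$ there is a number $m^*$, independent of $d$, such that sampling at most $m^*$ attributes and randomizing them jointly attains the exact minimum error of unbiased $\epsilon$-LDP protocols. Moreover, in every optimal protocol, the likelihood of almost every report depends on at most $m^*$ attributes. Both statements fail for binary attributes at large $\epsilon$. We then show that a single attribute is optimal up to $\epsilon=\ln(2k^2)-O(1/k)$ and no further. For large $\epsilon$, we determine the sharp constant in the error and show that essentially all the information comes from about $k\epsilon/((k-2)\ln(k-1))$ attributes.

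## 1. Introduction

Under local differential privacy [2, 3], each user randomizes her record before an untrusted aggregator sees it. Real records have many attributes, and the designer must decide how to spend one privacy budget on all of them.

A common answer is to ignore most of the record. In Mechanism-2 of Wang, Zhao, Yang and Ren [1], a user samples about $\epsilon/2.17$ of her numeric attributes and divides the budget among them. Their Mechanism-1 instead randomizes the whole record at once. Their categorical protocols treat a single attribute.

Nothing in this analysis says that discarding attributes is the right thing to do. A mechanism could collect a little information from each of a great many attributes, and it might keep improving as more become available. For binary attributes at large $\epsilon$, this is what happens (Remark 1). This paper therefore asks:

> For categorical data, does sampling a bounded number of attributes lose anything at all? If not, what replaces the rule $\epsilon/2.17$?

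We work with pure $\epsilon$-LDP, since for $\delta>0$ sampling eventually loses for a simple reason (Remark 2). Our contributions, all for $k\ge3$, are the following.

- First, we prove that sampling is exactly optimal at every $\epsilon$, and that every optimal protocol has this structure (Theorem 2). This is the main result. Its proof does not give an explicit value of $m^*$.
- Second, we show that sampling one attribute is exactly optimal until $e^\epsilon$ is about $2k^2$. We locate the transition in an explicit interval of length $O(1/k)$ in $\epsilon$ (Theorem 3).
- Third, for large $\epsilon$, we find the sharp constant in the error and the number of attributes that carry the information (Theorem 4).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the mechanism and proves its optimality. Section 5 studies the number of attributes, Section 6 evaluates the formulas, and Section 7 concludes.

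## 2. Related Work

Attribute sampling was used by Nguyên *et al.* [4], who report one attribute, and by Wang *et al.* [5], who report about $\epsilon/2.5$. For categorical records, the standard solution samples one attribute and spends the whole budget on it [6, 7]. These works compare particular protocols or prove optimality of the order of the error.

Exact optimality is known in other settings. Subset selection [9, 10] is optimal for a single categorical attribute; see Pan [11] for a recent strict form of this result. Asi, Feldman and Talwar [12] proved that PrivUnit is the optimal unbiased protocol on the Euclidean sphere. Kairouz, Oh and Viswanath [8] reduced a broad class of design problems to two-valued likelihoods, and Nam, Park and Lee [13] reduced problems with a transitive symmetry to a finite optimization. Our Theorem 1 is a reduction of this standard kind. It leaves an optimization over all subsets of $[k]^d$, and our contribution is the analysis of its maximizers as $d$ grows.

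That optimization concerns the level-1 Fourier weight of a set, or equivalently its average Hamming distance. On the binary cube, subcubes are extremal at densities $1/2$, $1/4$ and $1/8$ [14, 15]. At small densities, however, Yu [14] proved that the supremum is Gaussian and is attained in no finite dimension. Theorem 2 shows that, for the objective relevant to privacy, every larger alphabet behaves in the opposite way. We know of no earlier result of this kind.

We borrow three tools. Random identification of coordinates appears in Peres's work on weighted majority [16]. Lemma 8 is a variant of Khintchine's recurrence theorem [20]. Theorem 4 rests on the analysis of the Curie–Weiss–Potts model by Ellis and Wang [18].

## 3. Preliminaries

There are $N$ users, and user $i$ holds $x(i)\in[k]^d$, where $[k]=\{1,\dots,k\}$. Let $\theta_{j,b}$ be the fraction of users whose $j$-th attribute equals $b$. Throughout, $\epsilon>0$ and

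$$D=d(k-1),\qquad c=\frac1{e^\epsilon-1}.$$

### 3.1. Local Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-LDP if $\mathbb P[\mathcal M(x)\in\mathcal Y]\le e^\epsilon\,\mathbb P[\mathcal M(x')\in\mathcal Y]+\delta$ for all inputs $x,x'$ and all events $\mathcal Y$. It is $\epsilon$-LDP if this holds with $\delta=0$.

In a *protocol*, the users independently apply $\epsilon$-LDP mechanisms, which may differ and may have arbitrary output spaces. The aggregator computes any function $\hat\theta$ of the reports that is unbiased for $\theta$ on every dataset. The mean squared error (MSE) is the maximum of $\mathbb E|\hat\theta-\theta|^2$ over datasets, where $|\cdot|$ is the Euclidean norm.

### 3.2. Functions on the Data Domain

For functions on $[k]^d$, the symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform distribution. Each $h$ has an orthogonal decomposition $h=\sum_{U\subseteq[d]}h_U$, where $h_U$ depends only on the coordinates in $U$ and has mean zero in each of them. Its linear part is $\Pi h=\sum_jh_{\{j\}}$. If $h_U=0$ for all $|U|>r$, hypercontractivity [17, Theorem 10.21] gives

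$$\mathbb Eh^4\le(9k)^r\|h\|^4. \tag{1}$$

Encode a record by the vector $z(x)$ with entries $z_{j,b}(x)=\sqrt k\,(\mathbf 1[x_j=b]-1/k)$. Then

$$\mathbb Ez=0,\qquad |z(x)|^2=D,\qquad |\mathbb E[hz]|=\|\Pi h\|.$$

### 3.3. Existing Solutions for Multiple Attributes

A mechanism *samples $m$ attributes* if it chooses $m$ attributes independently of the data, announces them, and applies a private mechanism to their values alone. The sampling mechanisms of [1, 4, 5, 6] treat the chosen attributes independently, each with budget $\epsilon/m$. We allow them to be randomized jointly.

## 4. Frequency Estimation for Multiple Categorical Attributes under $\epsilon$-LDP

### 4.1. The Mechanism and Its Error

This subsection holds for all $k\ge2$. Define

$$t_d=\max_{h:[k]^d\to[0,1]}\frac{\|\Pi h\|}{c+\mathbb Eh}, \tag{2}$$

and call a maximizer *extremal*. Clearly $0<t_1\le t_2\le\cdots$. The ratio in (2) equals $\|\Pi v\|=|\mathbb E[vz]|$ for the probability density $v=(c+h)/(c+\mathbb Eh)$. Since $0<v\le e^\epsilon$, we have $t_d^2\le e^\epsilon$ and $t_d^2<D$.

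For an extremal $f$, we always write

$$t=t_d,\quad \mu=\mathbb Ef,\quad \lambda=\|\Pi f\|=t(c+\mu),\quad S=\frac{\Pi f}{\lambda}=\sum_jg_j(x_j),\quad a_j=\|g_j\|.$$

Thus $\sum_ja_j^2=1$. We call $a_j$ the *weight* of attribute $j$.

**Lemma 1.** *If $f$ is extremal, then $f=\mathbf 1[S>t]$ and $\mathbb E(S-t)_+=tc$. In particular, $f$ depends only on the attributes of positive weight.*

**Proof.** Every $h:[k]^d\to[0,1]$ satisfies

$$\mathbb E[h(S-t)]\le\|\Pi h\|-t\,\mathbb Eh\le tc=\mathbb E[f(S-t)].$$

Hence $f=1$ where $S>t$, $f=0$ where $S<t$, and $\mathbb E(S-t)_+=tc$.

Suppose that $S(x^\circ)=t$. Changing $f$ at $x^\circ$ gives an $h$ with equality throughout, so $\Pi h$ is a multiple of $S$. Then so is $\Pi\mathbf 1_{\{x^\circ\}}=k^{-d}\,z(x^\circ)\cdot z$. The function $z(x^\circ)\cdot z$ has norm $\sqrt D$ and takes the value $D$ at $x^\circ$. This forces $t=\sqrt D$, a contradiction. ∎

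Algorithm 1 turns an extremal function into a mechanism.

> **Algorithm 1: Sampling with Joint Randomization**
>
> **Input:** a record $x$, and an extremal $f$ that depends only on its first $m$ coordinates.
>
> 1. Draw a uniform sequence $j_1,\dots,j_m$ of distinct attributes.
> 2. Draw $u\in[k]^m$ with probability proportional to $c+f(u)$.
> 3. For each $s\le m$, draw a uniform permutation $\tau_s$ of $[k]$ subject to $\tau_s(x_{j_s})=u_s$.
> 4. **Return** $(j_s,\tau_s)_{s\le m}$.

The aggregator decodes a report as $\hat z_{j_s,b}=D\,g_s(\tau_s(b))/(t\sqrt k)$, with $\hat z=0$ on the other attributes. It outputs the average of $1/k+\hat z/\sqrt k$ over the users.

**Theorem 1.** *The minimum MSE over all protocols is*

$$\frac{D}{kN}\Big(\frac D{t_d^2}-1\Big), \tag{3}$$

*and Algorithm 1 attains it. In every optimal protocol, the likelihood of almost every report is proportional to $c+f$ for some extremal $f$.*

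**Proof.** The probability of a report of Algorithm 1 is a constant times $c+f(\tau_1(x_{j_1}),\dots,\tau_m(x_{j_m}))$. Since $(c+1)/c=e^\epsilon$, the algorithm is $\epsilon$-LDP.

The mean of $g_s(u_s)$ is $\lambda a_s^2/(c+\mu)=ta_s^2$, so the mean of $\hat z_{j,x_j}$ is $(k-1)/\sqrt k$. The other entries for attribute $j$ have equal means, and all $k$ entries sum to zero. Thus $\hat z$ is unbiased for $z(x)$. Since $|\hat z|^2=D^2/t^2$, the MSE is (3).

For the lower bound, let the records be independent and uniform. For almost every report $y$, privacy makes the posterior density of the record proportional to $c+h_y$ for some $h_y:[k]^d\to[0,1]$. Hence $|\mathbb E[z\mid y]|\le t_d$.

Put $Z=\sum_iz(x(i))$ and $\hat Z=N\sqrt k(\hat\theta-1/k)$. Unbiasedness gives $\mathbb E[\hat Z\cdot Z]=\mathbb E|Z|^2=ND$. The conditional mean of $Z$ given the reports is a sum of $N$ independent centered vectors, each of length at most $t_d$. By Cauchy–Schwarz,

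$$(ND)^2\le Nt_d^2\;\mathbb E|\hat Z|^2 .$$

Since $\mathbb E|\hat Z-Z|^2=\mathbb E|\hat Z|^2-ND$, the MSE is at least (3). Equality requires $h_y$ to be extremal for almost every report of every user. ∎

### 4.2. Merging Attributes

From now on $k\ge3$ and $f$ is extremal. We write $X\lesssim X'$ if $X\le CX'$ for a constant $C$ that depends **only on $k$ and $\epsilon$**. Both $t$ and $\lambda$ lie between two such positive constants. Put

$$\varphi=(S-t)_+=(S-t)f,\qquad \psi=f-\mu-\lambda S,\qquad \beta_{ij}=\mathbb E[fg_ig_j].$$

We compare $f$ with functions obtained by identifying some of its coordinates. Fix a partition of $[d]$ into blocks, and let $B(j)$ be the block containing $j$. Call $j$ *merged* if $|B(j)|\ge2$. Write $i\sim j$ for an unordered pair of distinct elements of one block, and set

$$A^2=\sum_{i\sim j}a_i^2a_j^2 .$$

Draw independent uniform permutations $\pi_1,\dots,\pi_d$ of $[k]$. Given $h$, define a function with one coordinate $y_B\in[k]$ for each block $B$ by

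$$h^\pi(y)=h\big(\pi_1(y_{B(1)}),\dots,\pi_d(y_{B(d)})\big).$$

We write $(h^\pi)_B$ for its linear component in $y_B$, and $\mathbb E_\pi$ for the average over the permutations. Clearly $\mathbb E_\pi\mathbb Eh^\pi=\mathbb Eh$. Define

$$\alpha_s=\frac1k+\frac{k-1}k\Big(\frac{-1}{k-1}\Big)^s,\qquad \alpha(U)=\prod_B\alpha_{|U\cap B|}.$$

Then $\alpha_0=1$ and $\alpha_1=0$. For every $s\ge2$,

$$0<\frac{k-2}{(k-1)^2}=\alpha_3\le\alpha_s\le\alpha_2=\frac1{k-1}\le\frac12. \tag{4}$$

The assumption $k\ge3$ enters the proof of the main theorem only through (4).

**Lemma 2.** *For all functions $h,h'$ and every block $B$,*

$$\mathbb E_\pi\big[\mathbb Eh^\pi\cdot\mathbb Eh'^\pi\big]=\sum_U\alpha(U)\langle h_U,h'_U\rangle, \tag{5}$$

$$\mathbb E_\pi\|(h^\pi)_B\|^2=\sum_U\|h_U\|^2\,(1-\alpha_{|U\cap B|})\prod_{B'\ne B}\alpha_{|U\cap B'|}. \tag{6}$$

**Proof.** Fix $y$ and $y'$. The pairs $(\pi_j(y_{B(j)}),\pi_j(y'_{B(j)}))$ are independent over $j$. Each is either a uniform equal pair or a uniform unequal pair. Conditional expectation from one entry to the other multiplies centered functions by $1$ in the first case and by $-1/(k-1)$ in the second. Therefore

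$$\mathbb E_\pi[h^\pi(y)h'^\pi(y')]=\sum_U\langle h_U,h'_U\rangle\prod_{B':\,y_{B'}\ne y'_{B'}}\Big(\frac{-1}{k-1}\Big)^{|U\cap B'|}.$$

Averaging over independent $y,y'$ gives (5). For (6), take $h'=h$, average subject to $y_B=y'_B$, and subtract (5). ∎

The following functions of $\pi$ all have mean zero:

$$\Delta=\mathbb Ef^\pi-\mu,\qquad V=\|S^\pi\|^2-1,\qquad \Theta=\mathbb E\varphi^\pi-\mathbb E\varphi,\qquad Y=\lambda V-2\Theta.$$

The function $S^2$ has degree at most two, and its component on $\{i,j\}$ is $2g_ig_j$. Hence (5) gives

$$\mathbb E_\pi V^2=\frac{4A^2}{k-1},\qquad \mathbb E_\pi[V\Delta]=\frac2{k-1}\sum_{i\sim j}\beta_{ij}. \tag{7}$$

Let $\lambda_\pi=\lambda+t\Delta=t(c+\mathbb Ef^\pi)$, which lies in $[tc,\,t(c+1)]$.

**Lemma 3.** *For every $\pi$, we have $\|\Pi f^\pi\|\le\lambda_\pi$, and*

$$\|\Pi f^\pi-\lambda_\pi S^\pi\|^2=\|\Pi\psi^\pi-t\Delta S^\pi\|^2\le\lambda_\pi\,(Y+tV\Delta), \tag{8}$$

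$$\|\Pi\psi^\pi\|^2\le t^2\Delta^2+\lambda Y. \tag{9}$$

**Proof.** The first claim follows from (2), because $f^\pi$ has at most $d$ coordinates. Since $\Pi S^\pi=S^\pi$, we have $\Pi f^\pi=\lambda S^\pi+\Pi\psi^\pi$. By Lemma 1,

$$\langle\Pi f^\pi,S^\pi\rangle=\mathbb E\varphi^\pi+t\,\mathbb Ef^\pi=\lambda_\pi+\Theta.$$

So for every real $s$,

$$\|\Pi f^\pi-sS^\pi\|^2\le(\lambda_\pi-s)^2+s(sV-2\Theta).$$

Taking $s=\lambda_\pi$ gives (8), and taking $s=\lambda$ gives (9). ∎

The first consequence is that any two attributes of positive weight interact.

**Lemma 4.** *For all $i\ne j$, we have $\beta_{ij}\gtrsim a_i^2a_j^2$.*

**Proof.** Assume $a_ia_j>0$, and merge only $i$ and $j$. Then $|V|\le2a_ia_j\le1$, so by (7),

$$\mathbb E_\pi V_+=\tfrac12\mathbb E_\pi|V|\ge\frac{\mathbb E_\pi V^2}{4a_ia_j}=\frac{a_ia_j}{k-1}.$$

By the triangle inequality, the left side of (8) is at least $\lambda_\pi^2(\sqrt{1+V}-1)_+^2\ge\lambda_\pi^2V_+^2/9$. Dividing (8) by $\lambda_\pi$ and averaging gives

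$$\frac{tc}9\,\mathbb E_\pi V_+^2\le \frac{2t\beta_{ij}}{k-1}.$$

The claim follows from $\mathbb E_\pi V_+^2\ge(\mathbb E_\pi V_+)^2$. ∎

The second consequence bounds interactions from above. Put $\sigma_*^2=e^{-\epsilon}/4$. Call a set $J$ *light* if $\sum_{j\in J}a_j^2\le\sigma_*^2$, and call a partition light if its set of merged attributes is light.

**Lemma 5.** *Every light partition satisfies $\mathbb E_\pi\|\Pi\psi^\pi\|^2\lesssim A^2$ and $\mathbb E_\pi|Y|\lesssim A^2$. Consequently:*

*(a) If $J$ is light, then $\displaystyle\sum_{U\subseteq J,\,|U|\ge2}\|f_U\|^2\lesssim\sum_{\{i,j\}\subseteq J}a_i^2a_j^2$.*

*(b) If the partition is light and $l$ is not merged, then $\displaystyle\sum_{U\ne\emptyset,\ l\notin U}\alpha(U)\|f_{U\cup\{l\}}\|^2\lesssim A^2$.*

*(c) If $\{i,j,l\}$ is a light triple, then $\|\varphi_{\{i,j,l\}}\|\lesssim a_i^2a_j^2+a_i^2a_l^2+a_j^2a_l^2$.*

**Proof.** Let $\Gamma^2=\mathbb E_\pi\Delta^2$. By (7), $\mathbb E_\pi|V\Delta|\le2A\Gamma$. Dividing (8) by $\lambda_\pi$ and averaging gives

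$$\mathbb E_\pi\|\Pi\psi^\pi-t\Delta S^\pi\|^2\lesssim A\Gamma. \tag{10}$$

Since $\Delta=\mathbb E\psi^\pi$, equation (5) gives $\Gamma^2=\sum_U\alpha(U)\|\psi_U\|^2$. Each $U$ that contributes meets some block $B$ in at least two elements. For that block, $\alpha_{|U\cap B|}\le1-\alpha_{|U\cap B|}$ by (4). Comparing with (6), we obtain

$$\Gamma^2\le\sum_{|B|\ge2}\mathbb E_\pi\|(\psi^\pi)_B\|^2 .$$

Let $\sigma^2$ be the sum of $a_j^2$ over the merged attributes. Then $\sum_{|B|\ge2}\|(S^\pi)_B\|^2=\sigma^2+V$, and hence

$$\Gamma^2\le2\,\mathbb E_\pi\|\Pi\psi^\pi-t\Delta S^\pi\|^2+2t^2\,\mathbb E_\pi[\Delta^2(\sigma^2+V)].$$

Using (10), $|\Delta|\le1$ and $t^2\sigma^2\le1/4$, we get $\Gamma^2\le CA\Gamma+\Gamma^2/2$. Thus $\Gamma\lesssim A$. Now (10) yields

$$\mathbb E_\pi\|\Pi\psi^\pi\|^2\lesssim A\Gamma+\mathbb E_\pi[\Delta^2(1+V)]\lesssim A^2.$$

By (8), $Y\ge-tV\Delta$. Since $Y$ has mean zero, $\mathbb E_\pi|Y|\le2t\,\mathbb E_\pi|V\Delta|\lesssim A^2$.

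For (a), merge only $J$ and apply (6) to $\psi$ with $B=J$. For (b), apply (6) to $\psi$ with $B=\{l\}$.

For (c), merge only $\{i,j,l\}$. Then $Y$ depends on only three permutations, so $\max|Y|\le(k!)^3\,\mathbb E_\pi|Y|\lesssim A^2$. Applying (5) to $\lambda S^2-2\varphi$ gives $\mathbb E_\pi Y^2\ge4\alpha_3\|\varphi_{\{i,j,l\}}\|^2$, and $\alpha_3>0$. ∎

### 4.3. Attributes of Small Weight

Lemmas 4 and 5(c) pull in opposite directions, because $f$ is the derivative of $\varphi$ with respect to $S$. They can be reconciled only on inputs where changing $x_l$ changes $f$. The next lemma shows that these inputs cannot serve too many pairs at once.

Given $\eta>0$, call three distinct attributes of positive weight *balanced* if the product of any two of their weights is at most $\eta$ times the third.

**Lemma 6.** *There are $\eta\in(0,1/2)$ and $K$, depending only on $k$ and $\epsilon$, with the following property. Suppose that a partition is light, $l$ is not merged, and $\{i,j,l\}$ is balanced whenever $i\sim j$. Then $A\le Ka_l$.*

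**Proof.** Assume $A>0$. In a balanced triple, each weight is at most $\eta$, so the triple is light once $3\eta^2\le\sigma_*^2$. Also, each of $a_i^2a_j^2$, $a_i^2a_l^2$ and $a_j^2a_l^2$ is at most $\eta a_ia_ja_l$. Lemma 5(c) therefore gives

$$|\mathbb E[\varphi g_ig_jg_l]|\lesssim\eta\,a_i^2a_j^2a_l^2,$$

with a constant independent of $\eta$. By Lemma 4, we can fix $\eta$ so small that the left side is at most $a_l^2\beta_{ij}/2$.

Let $\mathbb E_l$ denote averaging over $x_l$ alone, and define

$$w=\mathbb E_l[fg_l],\qquad \zeta=a_l^2\,\mathbb E_lf-\mathbb E_l[\varphi g_l],\qquad Q=\sum_{i\sim j}g_ig_j.$$

Then $\mathbb Ew=\lambda a_l^2$ and $\|Q\|=A$. By our choice of $\eta$ and Lemma 4,

$$\mathbb E[\zeta Q]=\sum_{i\sim j}\big(a_l^2\beta_{ij}-\mathbb E[\varphi g_ig_jg_l]\big)\gtrsim a_l^2A^2. \tag{11}$$

We claim that, pointwise,

$$|\zeta|\le k^2a_l\,w. \tag{12}$$

Fix all coordinates except $x_l$, so that $f=\mathbf 1[g_l>s]$ and $\varphi=(g_l-s)_+$ for some $s$. If $f$ is constant in $x_l$, then $w=\zeta=0$.

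Suppose instead that $f$ is not constant in $x_l$. Both terms of $\zeta$ lie in $[0,a_l^2]$, because $\varphi$ is a nondecreasing 1-Lipschitz function of $g_l$. Thus $|\zeta|\le a_l^2$. Moreover, $w\ge(\max g_l)/k$ if $s\ge0$, and $w\ge(-\min g_l)/k$ if $s<0$. The values of $g_l$ sum to zero and one of them has absolute value at least $a_l$. Hence $\max g_l$ and $-\min g_l$ are both at least $a_l/k$, which proves (12).

Combining (11), (12) and Cauchy–Schwarz gives

$$a_l^2A^2\lesssim a_l\,(\mathbb Ew)^{1/2}(\mathbb E[wQ^2])^{1/2}.$$

Therefore

$$A^4\lesssim\mathbb E[wQ^2]=\sum_U\big\langle f_{U\cup\{l\}},\,g_l\,(Q^2)_U\big\rangle\le a_l\,\|Q^2\|\Big(\sum_U\|f_{U\cup\{l\}}\|^2\Big)^{1/2}, \tag{13}$$

where the sums run over those $U$ with $(Q^2)_U\ne0$. Such a $U$ consists of merged attributes. It either lies in one block or is a union of two pairs from two blocks. We bound the last sum in three parts.

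- The set $U=\emptyset$ contributes $\lambda^2a_l^2$.
- By Lemma 5(a), the singletons contribute $\lesssim\sum_ia_i^2a_l^2\le a_l^2$.
- Every other $U$ has $\alpha(U)\ge\alpha_3^2$. By Lemma 5(b), these sets contribute $\lesssim A^2$.

By (1), $\|Q^2\|\lesssim A^2$. Thus (13) gives $A^2\lesssim a_l(a_l+A)$, and so $A\lesssim a_l$. ∎

Now order the attributes so that $a_1\ge\dots\ge a_m>0$ are the positive weights. They cannot decay faster than exponentially.

**Lemma 7.** *For every $n\le m$, we have $a_n\gtrsim k^{-2n}$.*

**Proof.** Let $J=\{n,\dots,m\}$ and $\sigma_n^2=\sum_{j\in J}a_j^2$. We prove that $k^{-2n}\lesssim\sigma_n^2\lesssim a_n$.

*Lower bound.* We may assume that $J$ is light. Put $S_J=\sum_{j\in J}g_j$. The function $\mathbb E[f\mid x_J]$ takes values in $k^{-n}\mathbb Z$. By Lemma 5(a), it equals $\mu+\lambda S_J+\psi'$, where $\|\psi'\|^2\lesssim\sigma_n^4$.

For independent uniform $x,x'$, let $T=\lambda(S_J(x)-S_J(x'))$. Then $T$ is within $|\psi'(x)-\psi'(x')|$ of $k^{-n}\mathbb Z$. Considering separately the cases $|T|\le k^{-n}/2$ and $|T|>k^{-n}/2$, we get

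$$T^2\le(\psi'(x)-\psi'(x'))^2+4k^{2n}T^4.$$

Taking expectations and using (1) gives $\sigma_n^2\lesssim k^{2n}\sigma_n^4$, as required.

*Upper bound.* For $0<u\le\eta^2$, let $I(u)=\{j:u^{3/2}<a_j\le u\}$. Any three elements of $I(u)$ are balanced.

Let $I\subseteq I(u)$ be nonempty and light, and put $\omega=\sum_{j\in I}a_j^2$. Choose $l\in I$ and merge $I\setminus\{l\}$ into one block. By Lemma 6,

$$(\omega-a_l^2)^2=2A^2+\sum_{j\in I\setminus\{l\}}a_j^4\le(2K^2+1)u^2.$$

Hence $\omega\le K'u$, where $K'=1+\sqrt{2K^2+1}$.

Choose $u_0\in(0,\eta^2]$ with $K'u_0+u_0^2\le\sigma_*^2$. If $u\le u_0$, adding one element of $I(u)$ to a light subset of $I(u)$ keeps it light. By induction $I(u)$ is itself light, so $\sum_{j\in I(u)}a_j^2\le K'u$.

If $a_n\le u_0$, sum this bound over $u=a_n^{(3/2)^s}$ for $s=0,1,\dots$. Each value of $u$ is at most half the previous one, so $\sigma_n^2\le2K'a_n$. If $a_n>u_0$, then $\sigma_n^2\le1\le a_n/u_0$. ∎

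### 4.4. Optimality of Sampling

The last ingredient is a fact about integers, proved in the Appendix.

**Lemma 8.** *Let $L\subseteq\mathbb N$ have positive upper density, and let $W_0\in\mathbb N$. There is an integer $W\ge W_0$ with the following property. For every $r$, there are distinct $p_1,\dots,p_r\in L$, all greater than $W$, such that infinitely many $\ell\in L$ satisfy $\ell+W-p_s\in L$ for all $s\le r$.*

**Theorem 2.** *For every $k\ge3$ and $\epsilon>0$, there is a finite $m^*=m^*(k,\epsilon)$ such that every extremal function, in every dimension $d$, depends on at most $m^*$ coordinates. Consequently:*

1. *Algorithm 1 attains the minimum MSE while sampling at most $m^*$ attributes.*
2. *For all $d\ge m^*$, we have $t_d=t_{m^*}$.*
3. *In every optimal protocol, the likelihood of almost every report depends on at most $m^*$ attributes.*

**Proof.** By Lemma 1 and Theorem 1, it suffices to bound the number of positive weights. Suppose that this number is unbounded.

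Define the *level* $\ell_n$ of the $n$-th largest weight as the integer with $2^{-\ell_n-1}<a_n\le2^{-\ell_n}$. By Lemma 7, $0\le\ell_n\le Cn$, where $C$ depends only on $k$ and $\epsilon$. A diagonal argument gives an infinite nondecreasing sequence $(\ell_n)$, each finite initial segment of which comes from some extremal function. It satisfies $\ell_n\le Cn$ and $\sum_n4^{-\ell_n}\le4$.

Choose an integer $W_0$ with $2^{1-W_0}\le\eta$. Then choose $n_0$ with $\ell_{n_0}\ge W_0$ and $\sum_{n\ge n_0}4^{-\ell_n}\le\sigma_*^2$. From now on we use only indices $n\ge n_0$, so every finite set of indices is light. Three indices are balanced if the sum of any two of their levels exceeds the third by at least $W_0$.

Consider finitely many disjoint finite blocks and an index $l$ outside them, such that $i,j,l$ satisfy this condition on levels whenever $i\sim j$. Apply Lemma 6 to an extremal function realizing a long enough initial segment. It gives

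$$\sum_{i\sim j}4^{\ell_l-\ell_i-\ell_j}\le16K^2. \tag{14}$$

We use (14) twice.

First, suppose that a level greater than $\ell_{n_0}$ is taken by $M$ indices. Let $l$ be one of them, and form a block from $n_0$ and the other $M-1$. The condition on levels holds, so

$$(M-1)4^{-\ell_{n_0}}\le16K^2.$$

Thus the levels have bounded multiplicity. Since $\ell_n\le Cn$, the set $L=\{\ell_n:n\ge n_0\}$ has positive lower density.

Second, apply Lemma 8 to $L$. Take $r>16K^24^W$, choose $\ell>2\max_sp_s$ as in that lemma, and put $q_s=\ell+W-p_s$. Then $\max_{s'}p_{s'}<q_s<\ell$, so the $2r+1$ levels $p_s,q_s,\ell$ are distinct.

Let $l$ be an index of level $\ell$. For each $s$, form a block of two indices with levels $p_s$ and $q_s$. The condition on levels holds, because the two smallest levels satisfy $p_s+q_s=\ell+W\ge\ell+W_0$. Now (14) reads $r4^{-W}\le16K^2$, a contradiction. ∎

### 4.5. Comparison with Related Work

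**Remark 1 (binary attributes).** The numeric mechanisms of [1] work by rounding attributes to signs, which corresponds to $k=2$. Theorem 2 is false in that case.

Let $G$ be standard normal. Yu [14, Theorem 4] proved that there is a universal $T_0$ such that $\mathbb E(S-t)_+<\mathbb E(G-t)_+$ for every $t\ge T_0$ and every finite Rademacher sum $S$ of unit variance. Define $t_\infty$ by $\mathbb E(G-t_\infty)_+=ct_\infty$. For large $\epsilon$, we have $t_\infty\ge T_0$. If $t_d\ge t_\infty$, Lemma 1 would give

$$ct_d=\mathbb E(S-t_d)_+<\mathbb E(G-t_d)_+\le ct_\infty,$$

which is impossible. So $t_d<t_\infty$ for every $d$.

On the other hand, write the attributes as signs and put $h=\mathbf 1[\sum_jx_j>t_\infty\sqrt d]$ in (2). The central limit theorem gives $t_d\to t_\infty$. Hence $t_d$ never becomes constant, and no fixed number of sampled attributes is optimal for all $d$.

**Remark 2 (approximate LDP).** Theorem 2 also needs $\delta=0$. Releasing the whole record with probability $\delta$, and nothing otherwise, is $(0,\delta)$-LDP and gives MSE $\frac D{kN}(1/\delta-1)$. A mechanism that samples $m$ attributes has $|\mathbb E[z\mid y]|^2\le m(k-1)$. By the proof of Theorem 1, its MSE is at least $\frac D{kN}(d/m-1)$. It is therefore suboptimal once $d>m/\delta$.

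## 5. Choosing the Number of Attributes

### 5.1. Small and Moderate Privacy Budgets

For $m=1$, Algorithm 1 amounts to subset selection on a random attribute. Lemma 1 gives

$$t_1^2=\max_{1\le s<k}\frac{s(k-s)}{(s+kc)^2}. \tag{15}$$

Define $\epsilon_-<\epsilon_+$ by

$$e^{\epsilon_-}=1+k\big(k-2+\sqrt{k^2-3k+2}\big),\qquad e^{\epsilon_+}=1+k\big(k-2+\sqrt{k^2-2k+2}\big).$$

Both equal $\ln(2k^2)-O(1/k)$.

**Theorem 3.** *Let $k\ge3$ and $d\ge2$. If $\epsilon\le\epsilon_-$, subset selection on one random attribute, with the subset size given by (15), attains the minimum MSE over all protocols. If $\epsilon>\epsilon_+$, no protocol that samples one attribute does.*

**Proof.** Suppose that $t_d^2<k-2$, and merge only $i$ and $j$. Averaging (9) and applying Lemma 2 gives

$$\frac{k-2}{k-1}\|f_{\{i,j\}}\|^2\le\mathbb E_\pi\|\Pi\psi^\pi\|^2\le t^2\,\mathbb E_\pi\Delta^2=\frac{t^2}{k-1}\|f_{\{i,j\}}\|^2.$$

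Thus $f_{\{i,j\}}=0$ and $\beta_{ij}=0$. By Lemma 4, $a_ia_j=0$. This holds for every pair, so only one weight is positive and $t_d=t_1$.

By Lemma 1, the maximum in (2) may be taken over the finitely many indicator functions. Hence $t_d^2$ is continuous and strictly increasing in $\epsilon$, with limits $0$ and $D$. Let $\epsilon'$ be the point where it equals $k-2$. Then $t_d=t_1$ on $(0,\epsilon']$.

The terms of (15) with $s\ge2$ are smaller than $(k-2)/2$. So at $\epsilon'$ we have $(k-1)/(1+kc)^2=k-2$, which gives $\epsilon'=\epsilon_-$.

For $\epsilon>\epsilon_-$, we have $t_1=\sqrt{k-1}/(1+kc)$. Taking $h=\mathbf 1[x_1=1,\ x_2\ne1]$ in (2) gives

$$t_d\ge\frac{\sqrt{k-1+1/(k-1)}}{1+k^2c/(k-1)}.$$

Put $r=\sqrt{(k-1)^2+1}$. This bound exceeds $t_1$ exactly when $r-(k-1)>kc(k-r)$. Equivalently, $1/c>k(k-2+r)$, which is the condition $\epsilon>\epsilon_+$. ∎

### 5.2. Large Privacy Budgets

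Define

$$\kappa_k=\frac{k-2}k\ln(k-1),\qquad C_k=\frac{k(k-2)}{(k-1)\ln(k-1)}.$$

We have $C_k>2$, because $2\ln y<y-1/y$ for $y>1$.

Let $\mathrm{KL}(q)$ and $\chi^2(q)$ denote the divergences of a distribution $q$ from the uniform one. We use the following result of Ellis and Wang [18]; see also [19]. At the critical value $\beta=2(k-1)\ln(k-1)/(k-2)$, the function $\frac\beta2\sum_bq_b^2-\mathrm{KL}(q)$ on distributions over $[k]$ is maximized exactly at the uniform distribution and at the permutations of

$$q^*=\Big(1-\frac1k,\ \frac1{k(k-1)},\ \dots,\ \frac1{k(k-1)}\Big).$$

Equivalently,

$$\Psi(q):=\mathrm{KL}(q)-\chi^2(q)/C_k\ge0, \tag{16}$$

with equality only at these $k+1$ points. Direct computation gives $\mathrm{KL}(q^*)=\kappa_k$ and $\chi^2(q^*)=C_k\kappa_k$.

**Theorem 4.** *Fix $k\ge3$. Then $t_d^2\le C_k\epsilon$ for all $d$ and $\epsilon$. As $\epsilon\to\infty$, the following hold uniformly over $d\ge\epsilon/\kappa_k$.*

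1. *We have $t_d^2=C_k\epsilon-O(\ln\epsilon)$.*
2. *For every extremal function, $(1+o(1))\,\epsilon/\kappa_k$ attributes satisfy $t^2a_j^2>C_k\kappa_k/2$. The sum of $a_j^2$ over all other attributes is $O((\ln\epsilon)/\epsilon)$.*

**Proof.** Let $P$ be the distribution with density $(c+f)/(c+\mu)\le e^\epsilon$. Its $j$-th marginal $P_j$ has density $1+tg_j$, so $\chi^2(P_j)=t^2a_j^2$. Subadditivity of entropy gives $\sum_j\mathrm{KL}(P_j)\le\mathrm{KL}(P)\le\epsilon$. Hence

$$0\le\sum_j\Psi(P_j)\le\epsilon-t^2/C_k, \tag{17}$$

which proves the upper bound.

For the lower bound, let $m$ be the largest multiple of $k$ with $m\kappa_k\le\epsilon-2\ln\epsilon$. Let $h$ indicate that exactly $m(1-1/k)$ of the first $m$ attributes equal $1$. Conditionally on this event, each of these attributes has law $q^*$. Therefore $\|\Pi h\|^2=mC_k\kappa_k(\mathbb Eh)^2$.

The standard binomial estimate gives $\mathbb Eh\ge e^{-m\kappa_k}/(m+1)$, so $c/\mathbb Eh=O(1/\epsilon)$. Thus

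$$t_d^2\ge\frac{mC_k\kappa_k}{(1+c/\mathbb Eh)^2}\ge C_k(\epsilon-2\ln\epsilon)-O(1).$$

This proves the first claim. By (17), it also shows that $\sum_j\Psi(P_j)=O(\ln\epsilon)$.

As $q$ tends to the uniform distribution, $\mathrm{KL}(q)/\chi^2(q)\to1/2>1/C_k$. By compactness and the equality cases of (16), $\Psi$ is at least a positive constant times $\chi^2$ on the set $\{\chi^2\le C_k\kappa_k/2\}$. So the attributes whose marginals lie in this set contribute $O(\ln\epsilon)$ to $t^2=\sum_j\chi^2(P_j)$.

Now fix $\gamma>0$. By compactness again, all but $O_\gamma(\ln\epsilon)$ of the remaining attributes satisfy $|\chi^2(P_j)-C_k\kappa_k|<\gamma$. Each exception contributes at most $k-1$ to $t^2$. Since $t^2=C_k\epsilon-O(\ln\epsilon)$ and $\gamma$ is arbitrary, the second claim follows. ∎

## 6. Numerical Comparison

Consider the categorical analogue of Mechanism-2 of [1], which samples $m$ attributes and randomizes them independently with budget $\epsilon/m$ each. Whatever single-attribute mechanism it uses,

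$$|\mathbb E[z\mid y]|^2\le m\,t_1(\epsilon/m)^2\le C'_k\,\epsilon,\qquad\text{where } C'_k=\sup_{a>0}\frac{t_1(a)^2}{a}.$$

Here $t_1(a)$ denotes the value of $t_1$ at budget $a$. By the proof of Theorem 1, the MSE of such a protocol is at least (3) with $t_d^2$ replaced by $C'_k\epsilon$. Table 1 evaluates these formulas.

**Table 1.** Thresholds and large-budget constants.

| $k$ | $\epsilon_-$ | $\epsilon_+$ | $\kappa_k$ | $C_k$ (optimal) | $C'_k$ (split budget) |
|---|---|---|---|---|---|
| 3 | 2.109 | 2.371 | 0.231 | 2.16 | 0.50 |
| 4 | 2.934 | 3.075 | 0.549 | 2.43 | 0.69 |
| 10 | 5.111 | 5.145 | 1.758 | 4.05 | 1.62 |
| 100 | 9.886 | 9.888 | 4.503 | 21.5 | 11.9 |

For ten-valued attributes, reporting a single attribute cannot be improved for any $\epsilon\le5.11$, however many attributes there are. For $1\ll\epsilon\ll d$, sampling remains optimal, but splitting the budget among the sampled attributes does not. Splitting raises the MSE by a factor of about $C_k/C'_k$, which is $4.3$ for $k=3$ and $2.5$ for $k=10$.

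## 7. Conclusion

For attributes with at least three values, sampling a bounded number of them and randomizing them jointly is exactly optimal for unbiased frequency estimation, at every privacy budget. One attribute suffices until $e^\epsilon$ is about $2k^2$. For large budgets, the counterpart of the rule $\epsilon/2.17$ is $\epsilon/\kappa_k$.

Two questions remain open. The first is whether $m^*$ itself is $(1+o(1))\epsilon/\kappa_k$, since Theorem 4 counts only the attributes of substantial weight. The second is whether one attribute stays optimal all the way to $\epsilon_+$.

## Appendix: Proof of Lemma 8

Take the uniform distributions on a sequence of intervals $[1,n]$ that realizes the upper density of $L$, and pass to a limit along a nonprincipal ultrafilter. This gives a finitely additive, translation-invariant probability $\nu$ on all subsets of $\mathbb Z$. It vanishes on finite sets, and $\rho:=\nu(L)>0$.

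Put $M=\lceil2/\rho\rceil$ and $\gamma=M^{-2}\le\rho$. Call $H\subseteq\mathbb Z$ *separated* if $\nu((L+h)\cap(L+h'))<\gamma$ for all distinct $h,h'\in H$. A separated set has fewer than $M$ elements. Otherwise the union of $M$ of these translates would have measure at least $M\rho-\binom M2\gamma>1$.

Choose a separated $H$ of maximum size, and translate it so that $\min H\ge W_0$. For every integer $p$, there is an $h\in H$ with

$$\nu\big(L\cap(L+p-h)\big)\ge\gamma .$$

Indeed, if $p\in H$ we take $h=p$, and otherwise this follows from maximality. Since $H$ is finite, one value $h=W$ works for infinitely many $p\in L$.

Given $r$, choose $\lceil r/\gamma\rceil$ such values of $p$, all greater than $W$. The measures of the corresponding sets $L\cap(L+p-W)$ sum to at least $r$. So infinitely many integers lie in at least $r$ of these sets, since otherwise the sum would be at most $r-1$. By the pigeonhole principle, some $r$ of the sets, indexed by $p_1,\dots,p_r$, have an infinite intersection. Every $\ell$ in this intersection satisfies $\ell\in L$ and $\ell+W-p_s\in L$ for all $s\le r$. ∎
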